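# The exact worst-case rate of $L_2$-boosting with maxima of minima of linear functions in dimension at least eight

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_2$-boosting estimate of Bagirov, Clausen and Kohler repeatedly fits truncated maxima of minima of linear functions to residuals. Its expected $L_2$ error is known to be $O((\log(n)^3/n)^{1/2})$ if the design is bounded, the response is sub-Gaussian and the Fourier transform of the regression function has a finite first moment. It is shown that in every fixed dimension $d\ge 8$ this is the exact worst-case rate of the estimate, including the logarithmic factor. In the example the regression function is a fixed polynomial in one variable, the noise tends to zero, and the design is discrete and depends on $n$. The lower bound holds for every choice of the least squares solutions and every stopping index up to $n$.

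*Key words and phrases:* regression, $L_2$-boosting, relaxed greedy algorithm, piecewise linear functions, lower bound.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed random vectors in $\mathbb R^d\times\mathbb R$. From the last $n$ of them we want to estimate the regression function $m(x)=\mathbf E\{Y|X=x\}$. The quality of an estimate $m_n$ is measured by its $L_2$ error
$$\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$
As in the distribution-free theory of Györfi et al. (2002), the design distribution $\mathbf P_X$ need not have a density.

$L_2$-boosting builds an estimate by adding one simple function at a time (Friedman (2001)). Barron et al. (2008) showed that greedy procedures of this kind attain the rate $n^{-1/2}$, up to logarithmic factors, under the Fourier condition of Barron (1993). Bagirov, Clausen and Kohler (2010) used maxima of minima of linear functions as base class and obtained the bound $(\log(n)^3/n)^{1/2}$.

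There are reasons to expect more in a fixed dimension. For noise independent of $X$, the minimax rate under the Fourier condition is $n^{-(d+2)/(2d+2)}$ up to logarithmic factors (Ma and Yang (2026)). So minimax lower bounds reach the exponent $1/2$ only as $d\to\infty$; see also Klusowski and Barron (2017). Moreover, the orthogonal greedy algorithm does converge faster when the convex hull of the dictionary has small entropy, as for neural networks in a fixed dimension (Siegel and Xu (2022)). The examples of slow greedy approximation in DeVore and Temlyakov (1996) and Klusowski and Siegel (2023) do not settle the question, since their dictionaries are constructed for the purpose in an abstract Hilbert space.

In this paper we keep the algorithm and the base class of Bagirov, Clausen and Kohler, and choose only the distribution. We show that for $d\ge8$ their rate cannot be improved, not even in the logarithmic factor. Their proof balances two terms, $1/k$ and $k\log(n)^3/n$, where $k$ is the iteration index. Our example attains both.

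Three ideas in the proof come from earlier work. That each greedy step can introduce a new error, nearly orthogonal to the previous ones, is the mechanism of DeVore and Temlyakov (1996). Comparing a greedy step with an average of competitors goes back to Maurey and to Jones (1992). Unobserved sets of mass of order $\log(n)/n$ are a familiar source of logarithms in lower bounds (cf. Auer and Ortner (2007)). The main new ingredient is a configuration of design points which forces these effects on maxima of minima of linear functions.

Section 2 defines the estimate and states the lower bound. Section 3 gives the resulting worst-case rate. The distribution is constructed in Section 4, and the proofs are in Section 5.

## 2 A lower bound for the $L_2$-boosting algorithm

For $l\ge2$ let $\mathcal F_{l,l}$ be the class of all functions
$$f(x)=\max_{i=1,\dots,l}\ \min_{j=1,\dots,l}\ (a_{i,j}\cdot x+b_{i,j}),$$
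and let $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. Set $N=\lceil n/2\rceil$. Given $k_0\in\mathbb N$ and $\beta>0$, put $\tilde m_{k_0-1}=0$ and
$$\tilde m_k=\Big(1-\frac2k\Big)\tilde m_{k-1}+f_k,\qquad m_{n,k}=T_\beta\tilde m_k\qquad(k=k_0,\dots,n),\tag{1}$$
where $f_k\in T_\beta\mathcal F_{l,l}$ minimizes
$$\frac1N\sum_{i=1}^N\Big|Y_i-\Big(1-\frac2k\Big)\tilde m_{k-1}(X_i)-f(X_i)\Big|^2\tag{2}$$
over this class. The estimate of Bagirov, Clausen and Kohler is $m_n=m_{n,k^*}$, where $\beta=c_1\log(n)$ and $k^*$ minimizes the empirical $L_2$ risk on the remaining $n-N$ observations.

We also allow inexact minimization. A sequence (1) is called a *$\delta$-run* if each $f_k\in T_\beta\mathcal F_{l,l}$ comes within $\delta/k^2$ of the infimum of (2).

**Theorem 1** *Let $l\ge2$, $d\ge8$ and $a>0$. There exist constants $c_2,\delta>0$, depending only on $l$, and a function $m\in C_c^\infty(\mathbb R^d)$, which on $[-a,a]^d$ is a polynomial in the first coordinate, with the following property.*

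*For every sufficiently large $n$ there is a distribution of $(X,Y)$ with regression function $m$ such that $X$ takes finitely many values in $[-a,a]^d$, $|Y|\le1$ and $|Y-m(X)|\le n^{-0.04}$. With probability tending to one, simultaneously for all $\beta\in[2,n^{0.01}]$, all $k_0\le n^{0.01}$ and all $\delta$-runs,*
$$\min_{k_0\le k\le n}\int|m_{n,k}(x)-m(x)|^2\,\mathbf P_X(dx)\ \ge\ c_2\,\beta\Big(\frac{\log(n)}n\Big)^{1/2},\tag{3}$$
*and for $n^{0.38}\le k\le n^{0.56}$*
$$\int|m_{n,k}(x)-m(x)|^2\,\mathbf P_X(dx)\ \ge\ c_2\Big(\frac1k+\frac{k\,\beta^2\log(n)}n\Big).\tag{4}$$

**Remark 1.** The bound (3) remains true if an oracle who knows the distribution chooses the stopping index and chooses among the least squares solutions. No truncation height in the stated range gives a rate better than $(\log(n)/n)^{1/2}$.

**Remark 2.** The estimation problem in Theorem 1 is easy. A truncated least squares polynomial of fixed degree has expected error $O(\log(n)/n)$ there, by Theorem 11.3 in Györfi et al. (2002). The slow rate is caused by the algorithm.

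**Remark 3.** The function $m$ does not depend on $n$, but the design and the noise do. We make no claim for a fixed design, such as the uniform distribution, or for $d<8$.

## 3 The worst-case rate under a Fourier condition

Let $\mathcal F_C$ be the class of all $f\in L_1(\mathbb R^d)$ whose Fourier transform $\hat F$ satisfies
$$f(x)=f(0)+(2\pi)^{-d/2}\int(e^{i\omega\cdot x}-1)\hat F(\omega)\,d\omega,\qquad\int\|\omega\|\,|\hat F(\omega)|\,d\omega\le C.$$
Let $\mathcal P_{a,C}$ be the set of all distributions with $X\in[-a,a]^d$, $|Y|\le1$ and $m\in\mathcal F_C$.

**Corollary 1** *Fix $l\ge2$, $d\ge8$, $k_0\in\mathbb N$ and $a,C,c_1>0$. Let $m_n$ be the estimate of Section 2 with $\beta=c_1\log(n)$ and any measurable choice of minimizers. There is a constant $c_3>0$ such that for all sufficiently large $n$*
$$\frac1{c_3}\Big(\frac{\log(n)^3}n\Big)^{1/2}\le\sup_{\mathcal P_{a,C}}\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le c_3\Big(\frac{\log(n)^3}n\Big)^{1/2}.$$

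The right-hand inequality is the result of Bagirov, Clausen and Kohler (2010).

## 4 Construction of the distribution

The shrinkage in (1) removes a fraction $2/k$ of the fit, and the next base function has to restore it. We arrange that a base function can do this only by being large on a thin wedge. The wedge crosses several distant circles and leaves a spike on each. These spikes produce the term $1/k$. Further out the wedge reaches the height $\beta$ and passes through sets of mass of order $\log(n)/n$, which produces the second term in (4). For very large $k$, a little noise draws the wedge to many different places.

There are three parameters $\mu\in(0,1)$, $\Gamma>1$ and $\eta\in(0,1)$. They will be fixed in this order, depending only on $l$, and $n$ is always sufficiently large. Constants in $O(\cdot)$ depend only on $l$ and not on these parameters. Constants in $\gtrsim$ may depend on them. Put
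$$\eta_s=\eta^{2-s/7}\quad(s=0,\dots,7),\qquad\sigma=\eta\sqrt\mu\,n^{-0.04}.$$

We work in $\mathbb R^8$ with coordinates $x=(t,u,v_1,v_2,z_1,z_2)$, where $z_1,z_2\in\mathbb R^2$. Coordinates of a point which are not specified are zero. We write $[p,q]$ for the point with $v_1=p$, $v_2=q$, and $[R;z]$ for the point with $v_1=v_2=R$, $z_1=z_2=z$.

### 4.1 Signal points

Let $W_1$ consist of five affinely independent points in the flat $\{u=0,\,v_1=4,\,z_1=0\}$, with $|t|<1$, $7<v_2<21$ and $|z_2|<1$. Choose them so that the segment from $[4,8]$ to $[4,20]$ lies in the relative interior of their convex hull. Define $W_2$ in the same way with the indices 1 and 2 exchanged.

For $i=1,\dots,l-2$ define affine functions and points by
$$\begin{aligned}\ell_i(x)&=v_1+v_2+20(i^2-2iu),& p_i&:\ u=i,\ \ v_1=v_2=10i^2,\\ \ell_i'(x)&=u-4^il,& p_i'&:\ u=4^il,\ \ v_1=v_2=-100l^2.\end{aligned}$$
Let $G_i$ consist of eight affinely independent points of $\{\ell_i=0\}$, within distance $1/(100l)$ of $p_i$, whose convex hull has $p_i$ in its relative interior. Define $Q_i$ in the same way from $\ell_i'$ and $p_i'$. Since $\ell_i(p_j)=20(i-j)^2$, we have $\ell_i\ge1$ on $G_j$ for $j\ne i$. Set
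$$Q_{l-1}=W_1\cup W_2\cup G_1\cup\dots\cup G_{l-2},\qquad Q=Q_1\cup\dots\cup Q_{l-1}.$$
The points of $Q$ are the *signal points*. Each has mass $\mu$.

After a small perturbation, the $t$-coordinates $t_q$ of the points $q\in Q$ are linearly independent over $\mathbb Q$. Hence there is a polynomial $\varphi$ with
$$\varphi(t_q)=1,\qquad\varphi(0)=\varphi(t_q/2)=\varphi((t_q+t_{q'})/2)=0\qquad(q\ne q').$$
Averaging points near $[4,12]$ and $[12,4]$, we find $\rho>0$ such that
$$[8;z]\in\operatorname{conv}(W_1\cup W_2)\quad\text{for }|z|\le\rho.\tag{5}$$
Fix a multiple $M$ of 4 with $M\ge32\pi/\rho$. The set $Q$, the polynomial $\varphi$ and the number $M$ depend only on $l$.

### 4.2 Light points

*The axis.* Fix an interval $[t_1,t_2]\subset(0,1)$ on which $|\varphi|\le1$ and $\varphi''\ne0$. On this part of the $t$-axis take an equidistant grid of $\lceil n^{0.06}\rceil$ points, each of mass $n^{-0.15}$.

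*The inner circles.* Put $R_s=n^{(3/2)^{s-1}/20}$ for $s=1,\dots,7$, and $R_8=n$. Thus $R_1=n^{0.05}$, $R_6<n^{0.38}$ and $R_7>n^{0.56}$. For $s=1,\dots,6$ let $K_s$ be the power of two in $[R_{s+1}n^{0.005},2R_{s+1}n^{0.005})$. With $\mathbf e(\tau)=(\cos\pi\tau,\sin\pi\tau)$, circle $s$ consists of the points
$$x_{s,\nu}=\big[R_s;\ 8R_sK_s\,\mathbf e(\nu/(MK_s))\big]\qquad(\nu\bmod 2MK_s).$$
For $i\bmod 2K_s$, the points with $|\nu-iM|\le M/4$ form the $i$-th *tooth*. All other points are *guards*, and the one with $\nu=iM+M/2$ is the guard of tooth $i$. Each point of a tooth has mass $\mu\eta_s^2/R_s^2$, and each guard has mass $\mu\Gamma/R_s^2$.

*The outer circle* consists of the points $n^2x_{6,\nu}$, divided into teeth and guards in the same way. Here each point of a tooth has mass $\log(n)/(1000Mn)$, and each guard has mass $\mu\Gamma/R_6^2$.

*The two lines.* Let $x_\xi$ be the point with $u=-n^4$, $v_1=\xi n^2$, $v_2=-\xi n^2$. For integers $1\le i\le n^{0.56}$ we call $x_i$ a *marker*, $n^2x_i$ its *trap*, and $n^2x_{i+1/2}$ the guard of this trap. Markers and traps have mass $n^{-1.02}$, and these guards have mass $n^{-0.6}$.

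The total mass of the light points tends to zero. Apart from those on the axis, they lie in
$$\mathcal M=\{x:\ t=0,\ u\le0,\ v_1+v_2\ge0,\ |x|\le n^7\}.$$

### 4.3 Zero points and the response

Let $Q_l$ be the set of points $n^8(\pm[3,-3]\pm\mathbf e)$, where $\mathbf e$ runs through the seven coordinate vectors other than that of $t$. Its convex hull contains $\mathcal M$ and $-\mathcal M$. Let $o_i$ be $p_i$ with $v_1$ decreased by $n^{-8}$, and let $o_i'$ be $p_i'$ with $u$ decreased by $n^{-8}$. The set $Z$ of *zero points* consists of

- the points of $Q_l$, the points $0$, $[2,10]$, $[10,2]$, and all $o_i$ and $o_i'$;
- all midpoints of two points which belong to different sets among $Q_1,\dots,Q_l$.

We have $|Z|=O(1)$. The zero points share the remaining mass equally. Inspection of the $u$-coordinates shows that $\{\ell_i'=0\}$ contains no design point outside $Q_i$.

At a marker let $Y=\pm\sigma$ with equal probabilities. At all other design points let $Y=\varphi(t)$. Then the regression function is $\varphi(t)$. It equals 1 on $Q$ and 0 on $Z\cup\mathcal M$.

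Finally, the injective linear map
$$x\mapsto a\,\big(t,\ n^{-9}(u,v_1,v_2,z_1,z_2),\ 0,\dots,0\big)$$
takes the design into $[-a,a]^d$. We define $m(x)$ as $\varphi(x^{(1)}/a)$ times a smooth cut-off function which equals one on this cube. Composition with the above map takes the class $\mathcal F_{l,l}$ on $\mathbb R^d$ onto the class $\mathcal F_{l,l}$ on $\mathbb R^8$. So it suffices to prove (3) and (4) in the original coordinates.

## 5 Proofs

### 5.1 Two deterministic lemmas

**Lemma 1** *Let $g=T_bf$ with $b\ge2$ and $f\in\mathcal F_{l,l}$. Assume $|g-1|\le0.1$ on $Q$ and $|g|\le0.1$ on $Z$. Then:*

*(a) $g\ge-1$ on $\mathcal M$.*

*(b) If $x,n^2x\in\mathcal M$ and $g(x)>1$, then $g(n^2x)\ge\min\{b,n^2\}$.*

*(c) For each $s\le6$ there is a $\nu$ with $g(x_{s,\nu})\ge\min\{b,R_s/10\}$.*

**Proof.** On $Q\cup Z$ we have $f=g$. Write $f=\max_ih_i$, where each $h_i$ is a minimum of $l$ affine functions, called its pieces.

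*In the first step of the proof* we identify the $h_i$. No $h_i$ can attain the maximum at two points from different sets among $Q_1,\dots,Q_l$. Otherwise, by concavity, it would be at least $0.4$ at their midpoint, which lies in $Z$. There are $l$ sets and $l$ functions, so after renumbering $h_i=f$ on all of $Q_i$.

In particular $h_l\ge-0.1$ on $\pm\mathcal M$, which proves (a). It also gives
$$h_l(x)\le2h_l(0)-h_l(-x)\le0.3\qquad(x\in\mathcal M).$$

*In the second step* let $(\ell,G,o)$ be one of the triples $(\ell_i,G_i,o_i)$ or $(\ell_i',Q_i,o_i')$. Let $L$ be affine with $L\ge0.9$ on $G$ and $L(o)\le0.1$. We claim that for $|x|\le n^7$
$$\ell(x)\ge1\ \Rightarrow\ L(x)\ge n^7,\qquad\ell(x)\le-1\ \Rightarrow\ L(x)\le0.\tag{6}$$
The line through $o$ and $x$ meets $\{\ell=0\}$ in $o+\vartheta(x-o)$, where $\vartheta=n^{-8}/(\ell(x)+n^{-8})$. This point is within $O(1/n)$ of $p_i$ or $p_i'$, respectively, so it lies in $\operatorname{conv}G$. Hence $\vartheta(L(x)-L(o))\ge0.9-L(o)$. Since $|\vartheta|\le2n^{-8}$ and $\vartheta$ has the sign of $\ell(x)$, (6) follows.

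For $i\le l-2$, some piece of $h_i$ is at most $0.1$ at $o_i'$. By (6), $h_i\le0$ on $\mathcal M$.

*In the third step* we consider $h_{l-1}$. All its pieces are at least $0.9$ on $\operatorname{conv}Q_{l-1}$. For each $i\le l-2$ some piece $F_i$ is at most $0.1$ at $o_i$. By (6), $F_i\ge n^7$ on $\mathcal M$ and at $o_j$ for $j\ne i$. So the $F_i$ are distinct.

Some pieces $L_1$ and $L_2$ are at most $0.1$ at $[2,10]$ and $[10,2]$, respectively. They differ from the $F_i$, because these points lie in $\mathcal M$. They differ from each other, because the segment between these points contains $[4,8]$. Therefore
$$h_{l-1}=\min\{L_1,L_2,F_1,\dots,F_{l-2}\},$$
and on $\mathcal M$
$$\min\{L_1,L_2,n^7\}\le f\le\max\{0.3,\min\{L_1,L_2\}\}.\tag{7}$$
Furthermore $L_1(0)=2L_1([2,10])-L_1([4,20])<0$, and likewise $L_2(0)<0$. Thus $L_i(\lambda x)\ge\lambda L_i(x)$ for $\lambda\ge1$, and (7) gives (b).

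Together with (5), the same inequality gives $L_i([R_s;z])\ge R_s/10$ for $|z|\le\rho R_s/8$. Let $w_i\in\mathbb R^2$ be the gradient of $z\mapsto L_i([R_s;z])$. Two closed half-planes through the origin have a common ray. So there is a $z^*$ with $|z^*|=8R_sK_s$, $w_1\cdot z^*\ge0$ and $w_2\cdot z^*\ge0$. Then both $L_i([R_s;z])$ are at least $R_s/10$ for $|z-z^*|\le\rho R_s/8$. Some point of circle $s$ satisfies $|z-z^*|\le4\pi R_s/M\le\rho R_s/8$, which proves (c). □

**Lemma 2** *Let $g$ be of the form $T_bf$ or $\min\{T_bf,\theta\}$ with $f\in\mathcal F_{l,l}$. On any line, $g$ is piecewise affine with $O(1)$ pieces. If finite sets $S_1,S_2,\dots$ lie in disjoint intervals of a line, or in disjoint arcs of a circle, then*
$$\sum_i\big(\max_{S_i}g-\min_{S_i}g\big)=O\big(\max_{\bigcup_i S_i}|g|\big).$$

**Proof.** The function $g$ is formed from $O(1)$ affine functions by maxima and minima. On a line or a circle, two affine functions either coincide or cross at most twice. This gives the first assertion, and it shows that $g$ is monotone on each of $O(1)$ intervals or arcs. Within each of these the sum telescopes, and only $O(1)$ of the sets $S_i$ meet more than one of them. □

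### 5.2 Competitors for a boosting step

From now on only the first $N$ observations are considered. Call a marker *simple* if it is observed exactly once and its trap is not observed. Let $\Phi$ be the set of all $\tau=i/K_6\in[0,1)$ such that

- $\operatorname{dist}(K_s\tau,\mathbb Z)\le1/8$ for all $s\le6$, and
- the teeth $i$ and $i+K_6$ of the outer circle contain no observation.

**Lemma 3** *With probability tending to one the following statements hold.*

*(a) Each point of mass at least $n^{-0.8}$ has a relative frequency within a factor 2 of its mass.*

*(b) $|\Phi|\ge K_6n^{-0.005}$.*

*(c) At most $n^{0.54}$ observations fall on markers, and at most $n^{0.53}$ on markers which are not simple. There are $J=\lceil n^{0.54}/10\rceil$ disjoint pairs of consecutive simple markers with opposite responses.*

**Proof.** Part (a) follows from Chernoff's inequality and the union bound.

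For (b), consider the numbers $\sum_si_s/K_s$ with integers $0\le i_1<K_1$ and $0\le i_s<K_s/(16K_{s-1})$ for $s\ge2$. There are $16^{-5}K_6$ of them, and they satisfy the distance conditions. For each, the two teeth have total mass at most $\log(n)/(500n)$, so they are unobserved with probability at least $n^{-0.004}$. These events concern disjoint sets and are pairwise negatively correlated. Chebyshev's inequality gives (b).

The number of observations on markers is binomial with mean $(1/2+o(1))n^{0.54}$. The expected number on markers which are not simple is $O(n^{0.52})$, so Markov's inequality applies. Group the simple markers into consecutive pairs. Given the design points, these pairs have opposite responses independently with probability $1/2$. This proves (c). □

We assume (a), (b) and (c) in the sequel. Part (a) covers all design points except markers, traps and the teeth of the outer circle.

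For an observed point $x$, let $y(x)$ be the mean of its responses, and let $\omega(x)$ be its number of observations divided by $N\mu$. With sums over observed points, define
$$\langle e,e'\rangle=\sum\omega(x)e(x)e'(x),\qquad\|e\|^2=\langle e,e\rangle,\qquad\|e\|_1=\sum\sqrt{\omega(x)}\,|e(x)|.$$
Then $1/2\le\omega\le2$ on $Q$. The axis contributes $o(1)$ to $\|y\|_1$, and
$$\|y\|=O(1),\qquad\|y1_{Q^c}\|=o(1),\qquad\|y1_{Q^c}\|_1\le2\eta.\tag{8}$$

Let $\mathcal S$ consist of the singletons of observed points and the set $\mathcal L$ of all observed markers. Write $\omega(S)=\sum_{x\in S}\omega(x)$. Call a function $e$ *$(B,j)$-small* if
$$e=e_0+\sum_{S\in\mathcal S:\ \omega(S)j^2\ge1}c_S1_S,\qquad j\|e_0\|^2\le B,\qquad\sum_S|c_S|\sqrt{\omega(S)}\le B.$$
A sum of $O(1)$ such functions is $(O(B),j)$-small. Moreover,
$$|e|\le1\quad\text{implies that $e$ is $(\|e\|_1,j)$-small}.\tag{9}$$
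To see this, put the points with $\omega(x)j^2<1$ into $e_0$ and note that $j\omega e^2\le\sqrt\omega\,|e|$ there.

Set $b_j=j\beta/2\ge j$ and $\mathcal G_j=T_{b_j}\mathcal F_{l,l}$.

**Lemma 4** *There is an $\epsilon_0\in(0,1)$, depending only on $l$, such that the following holds for $1\le s\le7$ and $2\le j\le R_{s+1}$.*

*(a) For $S\in\mathcal S$ and $|\theta|\le b_j$, some function in $\mathcal G_j$ equals $\theta1_S$ at all observed points.*

*(b) For every $\kappa:Q\to[-\epsilon_0,\epsilon_0]$ there is a random function $g\in\mathcal G_j$ such that $g=1+\kappa$ on $Q$, $\|(y-g)1_{Q^c}\|^2=O(\eta^2)$, and $(y-\mathbf Eg)1_{Q^c}$ is $(O(\eta_{s-1}),j)$-small. Here the expectation is taken with the sample fixed.*

**Proof.** For (a), choose an affine $\ell$ which vanishes on $S$ and at no other observed point. For $S=\mathcal L$ take $\ell=u+n^4$. For large $\Lambda$, use
$$\theta\max\{0,1-\Lambda|\ell|\}\qquad\text{or}\qquad|\theta|\max\{\min\{0,\Lambda\ell-1\},\min\{0,-\Lambda\ell-1\}\},$$
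according as $\theta\ge0$ or $\theta<0$.

For (b), draw $\tau$ uniformly from $\Phi$ and let $w$ be a unit vector orthogonal to $\mathbf e(\tau)$. If $j\le n^{0.54}$, put $I=A=0$. Otherwise draw $x_I$ uniformly from the simple markers, of which there are $K_*$ say, and put $A=K_*(y(x_I)+\sigma)$. In both cases $0\le A\le\min\{2\sqrt n,b_j\}$.

Let $\psi_1$ be the affine function of $(t,v_2,z_2-z_1)$ which equals $\kappa$ on $W_1$. Define $\psi_2$ symmetrically. Their coefficients are $O(\epsilon_0)$. Put
$$L_1=v_1-3+w\cdot z_1+\psi_1+\zeta_1u,\qquad L_2=v_2-3-w\cdot z_2+\psi_2+\zeta_2u,$$
where $\zeta_1,\zeta_2=O(1/n)$ are determined by $L_1(x_I)=L_2(x_I)=A$. Let $\chi_i$ and $\chi_i'$ be affine functions equal to $1+\kappa$ on $G_i$ and on $Q_i$, respectively. With $i$ running from 1 to $l-2$, define
$$g=T_{b_j}\max\Big\{0,\ \min\{L_1,L_2,(\chi_i+\Lambda\ell_i)_i\},\ (\chi_i'-\Lambda|\ell_i'|)_i\Big\}\in\mathcal G_j.$$
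Choose $\Lambda$ so large that

- $\chi_i'-\Lambda|\ell_i'|$ is negative at all design points outside $Q_i$;
- $\chi_i+\Lambda\ell_i$ is negative at $o_i$ and exceeds $b_j$ at all design points with $\ell_i>0$.

*Signal points, zero points and the axis.* Omit for a moment the terms $\psi_i+\zeta_iu$. Then $L_2\ge3$ on $W_1$, $L_1\ge3$ on $W_2$, and both are at least 6 on each $G_i$. On the axis, on $Q_1,\dots,Q_{l-2}$ and at the zero points of norm $O(1)$ other than the $o_i$, we have $\min\{L_1,L_2\}\le-1$. The zero points not yet mentioned have norm $O(n^8)$, and the minimum is at most $-n^8/2$ there. For small $\epsilon_0$ these margins absorb the omitted terms. Since $L_i=1+\kappa$ on $W_i$, we get $g=1+\kappa$ on $Q$, and $g=0$ on $Z$ and on the axis. By (9), the part of $y-\mathbf Eg$ on the axis is $(o(1),j)$-small.

At the remaining design points, $g=T_{b_j}(\min\{L_1,L_2\})_+$. We have $-4\le L_i(0)<0$. So if $L_i(x)\le L_i(0)$ for some $i$, then $\min\{L_1,L_2\}$ is negative at both $x$ and $n^2x$.

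*The circles.* At $x=x_{r,\nu}$ we have
$$\min_i\big(L_i(x)-L_i(0)\big)\le2R_r-16R_rK_r\operatorname{dist}\big(\nu/(MK_r)-\tau,\mathbb Z\big).$$
Thus $0\le g\le2R_r$ on circle $r$, and $g$ vanishes there unless the distance is less than $1/(8K_r)$. By the definition of $\Phi$, such points lie in two opposite teeth. Hence the restriction $g^{(r)}$ of $g$ to circle $r$ satisfies
$$\|g^{(r)}\|^2=O(\eta_r^2),\qquad\|g^{(r)}\|_1=O(\eta_r).$$
On the outer circle, $g$ vanishes at all observed points.

A given point of circle $r$ has $g\ne0$ with probability at most $2K_6/(K_r|\Phi|)\le2/R_{r+1}$. If $r\ge s$, then $j\le R_{r+1}$, and the Cauchy–Schwarz inequality gives $j\|\mathbf Eg^{(r)}\|^2=O(\eta_r^2)=O(\eta_0)$. If $r<s$, then $|\mathbf Eg^{(r)}|\le4R_r/R_{r+1}\le1$, so $\mathbf Eg^{(r)}$ is $(O(\eta_{s-1}),j)$-small by (9).

*The lines.* We have $L_i(x_\xi)=A\pm(1+O(\epsilon_0))(\xi-I)n^2$, with opposite signs for $i=1,2$. So $g$ vanishes at all design points on the two lines, except possibly at $x_I$ and its unobserved trap.

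If $j\le n^{0.54}$, then $g=0$ on $\mathcal L$ and $j\|y1_{\mathcal L}\|^2\le2\eta^2$. Otherwise $\|g1_{\mathcal L}\|^2=A^2/(N\mu)=O(\eta^2)$, and
$$(y-\mathbf Eg)1_{\mathcal L}=-\sigma1_{\mathcal L}+(y+\sigma)1_{\{\text{markers which are not simple}\}}.$$
Here $\omega(\mathcal L)j^2\ge1$ and $\sigma\sqrt{\omega(\mathcal L)}=o(1)$. The second term has $\|\cdot\|_1$-norm at most $2\sigma n^{0.53}/\sqrt{N\mu}=o(1)$, so (9) applies to it. Adding the parts and using (8) proves (b). □

### 5.3 Most boosting steps are regular

Consider a $\delta$-run with $\delta=4\mu\eta^2$. Put
$$g_j=\frac j2f_j\in\mathcal G_j,\qquad r_j=\frac{j-1}2(y-\tilde m_j),\qquad P_j=\max_{x\text{ observed}}\sqrt{\omega(x)}\,|g_j(x)|.$$
For $j>k_0$, (1) and (2) become
$$r_j=\frac{j-1}j(r_{j-1}+y-g_j),\qquad\|r_{j-1}+y-g_j\|^2\le\inf_{g\in\mathcal G_j}\|r_{j-1}+y-g\|^2+\eta^2.\tag{10}$$

**Lemma 5** *There is a constant $c_4$, depending only on $l$, with the following property. Call step $j$ regular if $|g_j-1|\le0.1$ on $Q$ and $P_j\le c_4$. Let $\eta$ be sufficiently small, $1\le s\le7$, $R_s<k\le R_{s+1}$ and $B=\eta_{s-1}$. Then*
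$$\max_{k_0\le j\le k}\|r_j\|^2=O(Bk),\qquad\sum_{\substack{k_0<j\le k\\ j\text{ not regular}}}(1+P_j)=O(Bk).$$

**Proof.** For $k_0<j\le k+1$, let $\bar r_S$ be the $\omega$-weighted mean of $r_{j-1}$ on $S$, and set
$$\alpha_j=\max_Q|r_{j-1}|,\qquad\lambda_j^2=\max_{S\in\mathcal S}\ \omega(S)\,|\bar r_S|\min\{|\bar r_S|,b_j\}.$$
If $\omega(S)j^2\ge1$, then $\sqrt{\omega(S)}\,|\bar r_S|\le\max\{\lambda_j,\lambda_j^2\}$. So every $(B',j)$-small function $e$ satisfies
$$2|\langle r_{j-1},e\rangle|\le\|r_{j-1}\|^2/j+3B'(1+\lambda_j^2).\tag{11}$$

*In the first step of the proof* we bound, for $j\le k$,
$$\Delta_j=\|r_{j-1}+y-g_j\|^2-(1+1/j)\|r_{j-1}\|^2.$$
Insert in (10) the function of Lemma 4(b) with $\kappa=T_{\epsilon_0}r_{j-1}$, take expectations and use (11) outside $Q$. This gives
$$\Delta_j\le O(B)(1+\lambda_j^2)-\tfrac12\alpha_j\min\{\alpha_j,\epsilon_0\}.\tag{12}$$
Next insert $g=\frac12(T_{b_j}\bar r_S)1_S$, where $S$ attains the maximum defining $\lambda_j$. Then $2\langle r_{j-1},g\rangle=\lambda_j^2$ and $\|y-g\|^2\le2\|y\|^2+\lambda_j^2/2$. Bounding $\langle r_{j-1},y1_{Q^c}\rangle$ by (8), (9) and (11), we get for small $\eta$
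$$\Delta_j\le O(1+\alpha_j)-\lambda_j^2/4.\tag{13}$$

Take a convex combination of (12) and (13), with a small weight $\vartheta$ on (13) depending only on $l$. The negative term of (12) absorbs $\vartheta\,O(\alpha_j)$ up to a constant. For small $\eta$ we obtain
$$\Delta_j\le O(1)-\vartheta\lambda_j^2/5.$$
Hence there is a $\lambda_*\ge1$, depending only on $l$, such that $\Delta_j\le-\vartheta\lambda_j^2/6$ whenever $\lambda_j>\lambda_*$.

Let $U$ be the set of indices with $\lambda_j>\lambda_*$ or $\alpha_j>1/30$. Using (12) when $\lambda_j\le\lambda_*$, we find $c>0$, depending only on $l$, with
$$\Delta_j\le O(B)-c\,(1+\lambda_j^2)1_{\{j\in U\}}.$$

*In the second step* we sum these inequalities. Since $(1-1/j)^2(1+1/j)\le1$ and $(1-1/j)^2\ge1/4$, (10) gives
$$\|r_j\|^2\le\|r_{j-1}\|^2+O(B)-\frac c4(1+\lambda_j^2)1_{\{j\in U\}}.$$
Comparison of $f_{k_0}$ with the zero function shows $\|r_{k_0}\|^2=O(k_0^2)=o(k)$. This proves the first assertion. Since $\lambda_{k+1}\le\|r_k\|$, it also proves
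$$\sum_{j\in U,\ j\le k+1}(1+\lambda_j^2)=O(Bk).\tag{14}$$

Finally, $g_j=r_{j-1}+y-\frac j{j-1}r_j$ and $|g_j|\le b_j$. Therefore
$$\max_Q|g_j-1|\le\alpha_j+2\alpha_{j+1},\qquad P_j\le\lambda_j+\|y\|+2\lambda_{j+1}.$$
Choose $c_4$ larger than $3\lambda_*$ plus the bound on $\|y\|$ in (8). Then step $j$ is regular unless $j\in U$ or $j+1\in U$, and (14) gives the second assertion. □

### 5.4 Proof of Theorem 1

Fix $\mu$ so small that $\mu|Q|\le1/4$ and $\omega\ge100c_4^2$ on $Z$. Then Lemma 1 applies to $g_j$ for every regular step $j$. Below, $\Gamma$ is chosen sufficiently large and then $\eta$ sufficiently small.

Write $\operatorname{err}(k)$ for the $L_2$ error of $m_{n,k}$. By (1),
$$\tilde m_k=\frac{k_0(k_0-1)}{k(k-1)}f_{k_0}+\sum_{j=k_0+1}^kw_jg_j,\qquad w_j=\frac{2(j-1)}{k(k-1)}\qquad(k>k_0).\tag{15}$$
For $k>R_1$ the first term is bounded by 1 in absolute value. We have $\sum w_j\le1$ and $w_j\le2/k$, and $w_j\ge1/(2k)$ if $j>k/2$.

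*In the first step of the proof* let $k\le R_1$. By Lemma 2, $m_{n,k}$ has $O(n^{0.05})$ affine pieces on the $t$-axis. So it is affine across three consecutive grid points. The second difference of $\varphi$ at these points has absolute value $\gtrsim n^{-0.12}$. Hence
$$\operatorname{err}(k)\gtrsim n^{-0.15}n^{-0.24}=n^{-0.39}.\tag{16}$$

*In the second step* we show
$$\operatorname{err}(k)\gtrsim1/k\qquad(R_s<k\le R_{s+1},\ \ 1\le s\le6).\tag{17}$$
Put $R=R_s$ and $B=\eta_{s-1}$. On circle $s$, let $D_i(g)$ be the mean of $g$ over tooth $i$ minus its value at the guard of that tooth.

If $j$ is regular, then at all guards of this circle
$$g_j\le\theta:=c_4\sqrt{2/\Gamma}\,R,$$
and we may assume $1\le\theta\le R/20$. Split
$$g_j=(g_j-\theta)_++\min\{g_j,\theta\}.\tag{18}$$
The first part vanishes at the guards, so all its $D_i$ are nonnegative. If also $j>k/2$, then Lemma 1(c) gives a point with $g_j\ge R/10$. This point lies in some tooth $i(j)$, and
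$$D_{i(j)}\big((g_j-\theta)_+\big)\ge R/(20M).$$
Let $H_i$ be the number of regular $j\in(k/2,k]$ with $i(j)=i$. By Lemma 5, $k/3\le\sum_iH_i\le k$.

We bound all other contributions to (15) by Lemma 2. The second part of (18) has values in $[-1,\theta]$, by Lemma 1(a). For a step which is not regular, $|g_j|\le2P_jR/\eta_s$ at the points of the circle. Consequently
$$D_i(\tilde m_k)\ge\frac R{40Mk}(H_i-E_i),$$
where $E_i\ge0$ and, by Lemma 5,
$$\sum_iE_i=O\Big(\frac kR\Big)\Big(\theta+\frac{BR}{\eta_s}\Big)=O(\Gamma^{-1/2}+\eta^{1/7})\,k\le\frac k{100}.$$

Put $V_i=(H_i-E_i)_+$, so that $\sum V_i\ge k/4$. Since $y=0$ on the circle, Lemma 5 also gives
$$\sum_iD_i(\tilde m_k)^2=O(R^2/\eta_s^2)\,\|y-\tilde m_k\|^2=O\Big(\frac{R^2B}{\eta_s^2k}\Big).$$
Hence $\sum V_i^2\le c_5k$, with $c_5\ge1$ independent of $n$. From $V-\min\{V,L\}\le V^2/L$ we get
$$\sum_i\min\{V_i,20c_5\}\ge k/5.\tag{19}$$
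At most $k$ of the $V_i$ are nonzero. So the number of indices with $V_i\ge1/10$ is $\gtrsim k$.

For each such index, $|m_{n,k}|\ge R/(800Mk)$ at a point of the tooth or at its guard. Truncation does not affect this bound, because $R<k$. These points are distinct, they have mass $\gtrsim R^{-2}$, and $m$ vanishes at them. This proves (17).

*In the third step* we show
$$\operatorname{err}(k)\gtrsim k\beta^2\log(n)/n\qquad(R_6<k\le R_7).\tag{20}$$
Keep the notation of the second step with $s=6$, and define $D_i'$ on the outer circle in the same way as $D_i$. For regular $j$ we again have $g_j\le\theta$ at the guards. If also $j>k/2$, then Lemma 1(b) gives $g_j=b_j$ at a point of the outer tooth $i(j)$, and $b_j-\theta\ge\beta k/5$. There are $O(Bk)$ steps which are not regular, and they satisfy $|w_jg_j|\le\beta$ everywhere. So (18) and Lemma 2 yield
$$D_i'(\tilde m_k)\ge\frac\beta{10M}(H_i-E_i'),\qquad E_i'\ge0,\qquad\sum_iE_i'=O(\theta+Bk)\le\frac k{100}.$$

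Let $V_i'=(H_i-E_i')_+\ge V_i-E_i'$. By (19), $\sum\min\{V_i',20c_5\}\ge0.19k$. As before, the number of indices with $V_i'\ge1/10$ is $\gtrsim k$. Each of them gives a point of mass $\gtrsim\log(n)/n$ at which $m=0$ and $|m_{n,k}|\ge\beta/(200M)$. This proves (20).

*In the fourth step* we show
$$\operatorname{err}(k)\gtrsim\beta^2n^{-0.48}\qquad(R_7<k\le n).\tag{21}$$
Now $B=\eta^{8/7}$. With $k'=\lfloor k/2\rfloor$, put
$$m^*=\sum_{k'<j\le k}w_jg_j=\tilde m_k-\gamma\tilde m_{k'},\qquad\gamma=\frac{k'(k'-1)}{k(k-1)}\le\frac14.$$
Lemma 5 gives $\|m^*-(1-\gamma)y\|^2=O(1/k)$. A simple marker with $|m^*-(1-\gamma)y|>\sigma/4$ contributes $\gtrsim n^{-1.08}$ to this quantity. Since $k>n^{0.56}$, there are only $o(J)$ such markers.

Write the pairs of Lemma 3(c) as $(x^+,x^-)$, with $y(x^\pm)=\pm\sigma$. All but $o(J)$ of them satisfy $m^*(x^+)-m^*(x^-)\ge\sigma$. Let $H(x^+)$ be the number of regular $j\in(k/2,k]$ with $g_j(x^+)>1$. At simple markers we have $|g_j|\le P_j\sqrt{N\mu}$. Use (18) with $\theta=1$, together with Lemmas 1(a), 2 and 5. This gives
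$$m^*(x^+)-m^*(x^-)\le\frac{2c_4\sqrt{N\mu}}kH(x^+)+E(x^+),$$
where $E(x^+)\ge0$ and
$$\sum E(x^+)=O\big(1+B\sqrt{N\mu}\big)=O(\eta^{1/7})\,\sigma J.$$
For small $\eta$ it follows that at least $J/2$ pairs satisfy
$$H(x^+)\ge H_0:=\frac{\eta\,k\,n^{-0.54}}{4c_4}.$$

By Lemma 1(b), every step counted in $H(x^+)$ has $g_j=b_j$ at the trap of $x^+$. At the guards of the traps, regular steps satisfy $g_j\le\theta:=c_4\sqrt{2\mu}\,n^{0.3}=o(k)$. The argument of the third step, applied on the line of traps, shows that $\tilde m_k$ at the trap of $x^+$ exceeds $\tilde m_k$ at its guard by at least
$$\frac\beta{10}\big(H(x^+)-E'(x^+)\big),\qquad E'\ge0,\qquad\sum E'(x^+)=O(\theta+Bk)=O(\eta^{1/7})\,H_0J.$$
For small $\eta$ this difference is at least $\beta H_0/20$ for at least $J/4$ traps. Since $H_0\to\infty$, it is then at least $2\beta$. So $|m_{n,k}|=\beta$ at the trap or at its guard. Each of these points has mass at least $n^{-1.02}$, which proves (21).

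*Finally*, (17) and (20) give (4). By the inequality between the arithmetic and geometric means, they also give (3) for $R_6<k\le R_7$. For $k\le R_6$, (16) and (17) give $\operatorname{err}(k)\gtrsim n^{-0.39}$, which suffices because $\beta\le n^{0.01}$. For $k>R_7$, use (21). The event of Lemma 3 does not depend on $\beta$, $k_0$ or the run, so the bounds hold simultaneously. □

### 5.5 Proof of Corollary 1

Take $m$ and $(X,Y)$ from Theorem 1. Since $m\in C_c^\infty(\mathbb R^d)$, there is a $\gamma\in(0,1]$ with $\gamma m\in\mathcal F_C$. The distribution of $(X,\gamma Y)$ then belongs to $\mathcal P_{a,C}$.

The iterates for the data $(X_i,\gamma Y_i)$ and height $\beta$ are $\gamma$ times iterates for the data $(X_i,Y_i)$ and height $\beta/\gamma$. For $\beta=c_1\log(n)$ and large $n$, this height lies in $[2,n^{0.01}]$. By (3), with probability tending to one the $L_2$ error of $m_n$ is at least $\gamma c_1c_2(\log(n)^3/n)^{1/2}$. This proves the lower bound.

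For the upper bound we use Corollary 1 of Bagirov, Clausen and Kohler (2010). It bounds the expected $L_2$ error of $m_n$ by a constant times $(\log(n)^3/n)^{1/2}$ for large $n$, provided that $X\in[-a,a]^d$, $\mathbf E\exp(cY^2)<\infty$ for some $c>0$, and $m\in\mathcal F_C$ is bounded. The constants in its proof depend on the distribution only through $a$, $C$, the exponential moment and the bound on $m$ on the cube. They are therefore uniform over $\mathcal P_{a,C}$.

That proof applies a theorem stated for classes closed under multiplication by $\alpha\in[0,1]$, a property which $T_\beta\mathcal F_{l,l}$ need not have. The property is used only to bound the covering numbers of the iterates. The factors arising from (1) are deterministic and lie in $[0,1]$, so they do not increase covering numbers, and the bound applies. □
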